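# The Integrality Ratio of Rooted Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the worst-case integrality ratio of the natural linear programming relaxation of rooted $k$-connectivity when $k$ is unrestricted. With $n$ vertices and $q$ terminals, the ratio is $\Theta(\min\{q, n/\log n\})$. This holds in digraphs and, for openly disjoint paths, in undirected graphs. The lower bound comes from an acyclic digraph of depth three. The upper bound $O(n/\log n)$ holds for arbitrary demand pairs and requirements, and it is attained by randomized rounding.

For each fixed $q\ge2$, we also show that the ratio in digraphs is exactly $q$ already for $k=q$, and that approximation within $q-\epsilon$ is NP-hard when $k$ is part of the input. For two sinks, this raises both lower bounds of Cheriyan, Laekhanukit, Naves and Vetta to the optimal value 2.

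## 1 Introduction

A network that distributes a service from one site should keep working after a few failures. This leads to the *rooted connectivity* problem. The input is a graph or digraph with non-negative edge costs, a root $r$, and terminals $t_1,\dots,t_q$ with requirements $k_1,\dots,k_q$. We seek a cheapest subgraph that has $k_i$ openly disjoint paths from $r$ to each $t_i$. When all requirements equal $k$, this is the *rooted $k$-connectivity* problem.

A single terminal can be served optimally by a minimum cost flow, and the union of $q$ such flows costs at most $q$ times the optimum of the natural linear programming (LP) relaxation. Cheriyan, Laekhanukit, Naves and Vetta [5] gave integrality ratio examples and hardness results, both for two terminals and for many. We ask how far their examples can be improved.

### 1.1 Definitions and notation.

The number of vertices is $n$, and $[m]=\{1,\dots,m\}$. In the *survivable network design problem* (SNDP), every pair $s,t$ has an integer requirement $req(s,t)\ge0$. We consider three versions: arc disjoint dipaths, openly disjoint dipaths, and openly disjoint paths in an undirected graph. *Subset $k$-connectivity* is the case of the last version in which all pairs from a given set have requirement $k$.

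The *natural LP* minimizes $c\cdot x$ over $x\in[0,1]^E$, subject to the capacities $x$ admitting an $s,t$-flow of value $req(s,t)$ for each pair. For openly disjoint paths, each vertex other than $s,t$ has capacity one. By the max-flow min-cut theorem, this is the usual cut (or set-pair) relaxation. We write LP and OPT for the fractional and integral optima, and we call OPT/LP the *integrality ratio*.

### 1.2 Summary of results.

There are two groups of results: one for an arbitrary number of terminals, and one for $O(1)$ terminals.

Building on Chakraborty, Chuzhoy and Khanna [4], the authors of [5] obtained a ratio of $\Omega(k/\log k)$ for directed rooted $k$-connectivity. Their instance has $\Theta(k^3)$ vertices, so this is $\Omega(n^{1/3}/\log n)$. Li and Laekhanukit [12] obtained $\Omega(n^{0.0418})$ for $k=1$. For the directed Steiner forest problem, Bodwin, Hoppenworth and Trabelsi [3] obtained $n^{1/2-o(1)}$. Our main example has ratio $\Omega(n/\log n)$.

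**Theorem 1.** *For every perfect square $q\ge4$, there is an instance of directed rooted $k$-connectivity with $q$ terminals, $n=O(q\log q)$ vertices, $k=\Theta(n)$, and integrality ratio greater than $q/2^{11}$. The same bound holds for arc disjoint dipaths, for undirected rooted $k$-connectivity, and for subset $k$-connectivity on $q+1$ terminals.*

The digraph is acyclic, its dipaths have at most three arcs, and its costs are 0 and 1. As in [5], it is an augmentation instance: the zero-cost arcs already give connectivity $k-1$.

Sampling with a union bound over all cuts gives an upper bound of $O(n)$. We improve this by a logarithmic factor, which shows that the example is optimal even among unrooted instances.

**Theorem 2.** *In all three versions of SNDP, with parallel edges allowed, the integrality ratio is $O(n/\log n)$. A randomized polynomial-time algorithm finds a solution within this factor of LP with constant probability.*

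**Corollary 3.** *In all three versions, the worst integrality ratio of rooted $k$-connectivity over instances with at most $n$ vertices, at most $q$ terminals and arbitrary $k$ is $\Theta(\min\{q,n/\log n\})$.*

For two sinks, [5] gives a ratio of $6/5-\epsilon$ with total requirement 3. The next two theorems show that total requirement 4 suffices to reach the trivial upper bound of 2, and that total requirement 3 does not.

**Theorem 4.** *For all $q\ge2$ and $\epsilon>0$, there is an acyclic instance of directed rooted $q$-connectivity with $q$ terminals and integrality ratio at least $q-\epsilon$.*

**Theorem 5.** *Every instance of directed rooted connectivity with two terminals, one of which has requirement 1, has integrality ratio less than $1.466$.*

Both theorems hold for arc disjoint and for openly disjoint dipaths. We do not determine the exact ratio in the setting of Theorem 5.

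Finally, [5] shows that the two-sink problem is NP-hard to approximate within roughly $1.00009$, and observes that it has a 2-approximation. For large $q$, hardness polynomial in $q$ was proved in [10, 14]. Liao, Chen, Laekhanukit and Zhang [13] improved this to $\Omega(q/\log q)$ assuming $\mathrm{NP}\ne\mathrm{ZPP}$, and to $\Omega(q)$ under a planted clique hypothesis. We obtain the exact threshold for every fixed $q$.

**Theorem 6.** *Fix $q\ge2$ and $\epsilon>0$. Rooted $k$-connectivity with $q$ terminals, where $k$ is part of the input, is NP-hard to approximate within $q-\epsilon$. This holds in all three versions, with unit costs, and in the directed versions it holds for acyclic digraphs.*

### 1.3 Techniques.

We use padding to give each terminal its own digraph on a common set of items to be bought. Padding goes back to Kortsarz, Krauthgamer and Lee [9] and is central to [5]. Our gadget is a variant of the vertex doubling of Lando and Nutov [11].

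For Theorem 1, each terminal follows a random word in the generators of an expander. The analysis combines the standard estimate for expander walks [1, 8] with a union bound over cheap solutions, as in [4, 5].

For Theorem 2, a union bound over cuts supplies all but $O(\log n)$ of the required paths. We find the remaining paths by random walks on the residual flow. The walks are coupled with the sample through stacks of random arcs, a device familiar from Wilson's algorithm [16].

Theorem 6 uses a multi-prover system in which even two provers rarely agree, an idea of Feige [6]. As in [10, 13], one terminal checks many constraints.

## 2 From path systems to rooted connectivity

This section has the reduction used in Theorems 1 and 6.

A *path system* consists of a set $U$ of *items* and arc sets $A_1,\dots,A_q$ on the vertex set $U\cup\{r,z\}$. No arc enters $r$ or leaves $z$. Let $A=\bigcup_i A_i$.

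A *cover* is a set $S\subseteq U$ such that each $A_i$ has an $r,z$-dipath whose items all lie in $S$. A *fractional cover* is a vector $w\in[0,1]^U$ such that each $A_i$ has a random $r,z$-dipath that visits every item $u$ with probability at most $w_u$.

**Lemma 7.** *From a path system, we can construct in polynomial time an instance of each version of rooted $k$-connectivity with $q$ terminals, $O(|U|+|A|+q)$ vertices and costs in $\{0,1\}$, such that:*

*(i) OPT is the minimum size of a cover, and*

*(ii) $\mathrm{LP}\le\sum_u w_u$ for every fractional cover $w$.*

*The same holds for subset $k$-connectivity on $q+1$ terminals.*

*Proof.* First we form an auxiliary digraph $D$ on $Z\cup\{r,z\}$, where
$$Z=\{u',u'':u\in U\}\cup A.$$
Each item $u$ gives an arc $(u',u'')$ of cost 1. Each $a=(u,v)\in A$ gives zero-cost arcs $(u'',a)$ and $(a,v')$, where $r''=r$ and $z'=z$.

Let $B_i=A\setminus A_i$. Let $D_S$ consist of the zero-cost arcs and the arcs of the items in $S$. Then $S$ is a cover if and only if every $D_S-B_i$ has an $r,z$-dipath.

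**Construction:** The digraph $G$ has vertices $r$ and $z$, terminals $T=\{t_1,\dots,t_q\}$, and two copies $v^+,v^-$ of each $v\in Z$. Put $r^+=r$ and $z^-=z$. Each arc $(u,v)$ of $D$ gives an arc $(u^+,v^-)$ of the same cost. We add the following zero-cost padding arcs:

- $(r,v^+)$ and $(v^+,v^-)$, for all $v\in Z$;
- $(v^+,t_i)$ for $v\in B_i$, and $(v^-,t_i)$ for $v\in Z\setminus B_i$;
- $(z,t_i)$, for all $i$.

The requirement is $k=|Z|+1$. Observe that $G$ is acyclic and that its dipaths have at most three arcs.

For $v\in Z$, the vertex $v^+$ has a single incoming arc. Each $v^-$, including $z$, has at most one outgoing arc that leads to $t_i$. Hence arc disjoint $r,t_i$-dipaths are openly disjoint, and $G$ serves for both directed versions.

The undirected graph $\widehat G$ is obtained by ignoring directions and adding a zero-cost clique on $T\cup\{r\}$. Its requirement is $k+q$. The clique supplies $q$ further $r,t_i$-paths, so a solution for $G$ gives a solution for $\widehat G$ of the same cost.

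**Completeness:** Let $r,v_1,\dots,v_p,v_{p+1}=z$ be a dipath of $D-B_i$. In $G$, take the dipath $r,v_1^-,t_i$ and the dipaths $r,v_j^+,v_{j+1}^-,t_i$ for $j\in[p]$. For every other $v\in Z$, take $r,v^+,t_i$ if $v\in B_i$, and $r,v^+,v^-,t_i$ otherwise.

These $k$ dipaths are openly disjoint, and their positive-cost arcs are those of the given dipath. Thus a cover $S$ gives a solution of cost $|S|$. Averaging over random dipaths shows that we get a feasible LP solution by putting $w_u$ on the arc of item $u$ and 1 on all zero-cost arcs. This proves (ii).

**Soundness:** It suffices to treat $\widehat G$. Let $H$ consist of all zero-cost edges and the edges of the items in $S$. Suppose that $D_S-B_i$ has no $r,z$-dipath. Let $R\subseteq Z\setminus B_i$ be the set of vertices of $Z$ reachable from $r$ in $D_S-B_i$. Define the disjoint sets
$$W=\{r\}\cup\{v^+:v\in R\}\cup\{v^-:v\in B_i\},$$
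$$C=\{v^-:v\in R\}\cup\{v^+:v\in Z\setminus R\}\cup(T\setminus\{t_i\}).$$

We claim that every edge of $H$ leaving $W$, except $rt_i$, ends in $C$. Note that $W\cup C$ contains all vertices $v^+$ and all terminals other than $t_i$. The only neighbor of $t_i$ in $W$ is $r$. It remains to consider an edge from $W$ to a vertex $v^-$. Its end in $W$ is some $u^+$ with $u\in R\cup\{r\}$, and either $v=u$ or $(u,v)$ is an arc of $D_S$. In both cases $v\in R\cup B_i$, so $v^-\in C\cup W$. This proves the claim.

Thus $H$ has at most $|C|+1=k+q-1$ openly disjoint $r,t_i$-paths, and it is infeasible. This proves (i).

Finally, any two terminals of $\widehat G$ are joined by $k+q$ openly disjoint paths of cost zero. There is one through each set $\{v^+,v^-\}$ with $v\in Z$, one through $z$, and $q$ in the clique. So requiring connectivity $k+q$ between all pairs of $T\cup\{r\}$ changes neither OPT nor LP. ∎

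## 3 Integrality ratio with many terminals

In this section we prove Theorem 1.

### 3.1 Construction.

The Margulis–Gabber–Galil graph on $\mathbb Z_m\times\mathbb Z_m$ is defined by eight permutations. For every $m$, all of its eigenvalues except the trivial one have absolute value at most $5\sqrt2<8$; see [7] and [8, Section 8]. Taking a fixed power of this graph gives the following statement, in which $\|\cdot\|$ is the spectral norm.

**Fact 8.** *There is a constant $\Delta$ such that, for every perfect square $q$, there are permutations $\pi_1,\dots,\pi_\Delta$ of $[q]$ with $\|P-J\|\le2^{-9}$. Here $P_{uv}$ is the fraction of indices $a$ with $\pi_a(u)=v$, and every entry of $J$ is $1/q$.*

Let $\ell$ be the least multiple of 4 with $2^\ell>q$. The items are $U=[\ell]\times[q]$, arranged in $\ell$ layers of size $q$. A word $\omega\in[\Delta]^{\ell-1}$ defines the arc set $A_\omega$, which has the arcs
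$$r\to(1,u),\qquad (j,u)\to(j+1,\pi_{\omega_j}(u)),\qquad(\ell,u)\to z$$
for all $u\in[q]$ and $j\in[\ell-1]$. We choose $q$ words independently and uniformly at random, and we let $A_1,\dots,A_q$ be their arc sets.

**Construction size:** All words use the same $\Delta$ permutations, so $|A|\le\Delta q\ell+2q$. The instances given by Lemma 7 therefore have $n=O(q\log q)$ vertices and requirement $\Theta(n)$.

### 3.2 Fractional solution.

Each $A_\omega$ consists of $q$ openly disjoint $r,z$-dipaths. A uniformly random one of them visits each item with probability $1/q$. Thus $w\equiv1/q$ is a fractional cover, and $\mathrm{LP}\le\ell$.

### 3.3 Integral solution.

Fix $S\subseteq U$ with $|S|\le2^{-11}q\ell$. Let $S_j\subseteq[q]$ be its part in layer $j$, and let $Q_j$ be the diagonal 0/1 matrix that projects onto $S_j$.

Call layer $j$ *dense* if $|S_j|>2^{-9}q$. At most $\ell/4$ layers are dense. So at least $\ell/4$ of the pairs $(1,2),(3,4),\dots,(\ell-1,\ell)$ contain no dense layer. For such a pair,
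$$\|Q_jPQ_{j+1}\|\le\|Q_jJQ_{j+1}\|+\|P-J\|\le\frac{\sqrt{|S_j||S_{j+1}|}}{q}+2^{-9}\le2^{-8}.$$

The matrices $P$ and $Q_j$ all have norm at most 1. Hence, for a random word $\omega$, the expected number of $r,z$-dipaths of $A_\omega$ with all their items in $S$ is
$$\mathbf 1^{\top}Q_1PQ_2P\cdots PQ_\ell\mathbf 1\le q\,(2^{-8})^{\ell/4}<2^{-\ell}.$$

The $q$ words are independent, so $S$ is a cover with probability less than $2^{-\ell q}$. There are at most $2^{\ell q}$ sets $S$. Thus, for some choice of words, every cover has more than $2^{-11}q\ell$ items. By Lemma 7, the integrality ratio exceeds $q/2^{11}$. This proves Theorem 1. ∎

## 4 A matching upper bound

This section proves Theorem 2 and Corollary 3. Throughout, $\rho=n/\ln n$. In the two lemmas, the digraph has at most $n$ vertices and may have parallel arcs, and $n$ exceeds a suitable absolute constant.

We use the Chernoff bound $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$, which holds for Poisson variables and for sums of independent 0/1 variables.

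### 4.1 Sampling a flow of small value.

**Lemma 9.** *Let $g$ be an acyclic $s,t$-flow of integer value $d$, where $0\le g\le1$ and $1\le d\le8\ln n$. Keep each arc $e$ independently with probability $1-\exp(-20\rho g_e)$. With probability at least $1-n^{-1/10}$, the kept arcs contain $d$ arc disjoint $s,t$-dipaths.*

*Proof.* Delete the arcs and vertices that carry no flow. While two parallel arcs have total flow at most 1, merge them, and regard the merged arc as kept if either of them is kept. This preserves the sampling rule. Each parallel class carries at most $d$ units, so it now has at most $2d+1$ arcs. Hence we may assume that there are at most $n^3$ arcs.

For $v\ne t$, let $y_v$ be the flow leaving $v$. Call $v$ *light* if $y_v\le n^{-3/4}$, and *heavy* otherwise.

**The coupling:** Give each $v\neq t$ an infinite stack of independent random outgoing arcs, where each entry equals $e$ with probability $g_e/y_v$. Independently, draw a Poisson variable $L_v$ of mean $20\rho y_v$. Keep the arcs that occur among the first $L_v$ entries. The numbers of occurrences of the arcs are independent Poisson variables with means $20\rho g_e$, so this is the required distribution.

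Run $N=\lfloor n^{1/5}\rfloor$ walks from $s$ to $t$, one after another. At each vertex, a walk follows the first stack entry that has not yet been used, whether or not that arc is kept. The walks are independent and identically distributed, and they are independent of the variables $L_v$.

Since $g$ is acyclic, each walk is a dipath. By induction along a topological order, it visits $v$ with probability $y_v/d$ and uses $e$ with probability $g_e/d$.

Let $\mathcal A$ be the event that $L_v\ge N$ for all heavy $v$. Each such $L_v$ has mean at least $20n^{1/4}/\ln n\ge2N$, so $\mathcal A$ fails with probability at most $ne^{-N/4}$.

Let $\mathcal B$ be the event that no light vertex lies on two walks. It fails with probability at most
$$\binom N2\sum_{v\text{ light}}(y_v/d)^2\le\tfrac12\,n^{2/5}\cdot n\cdot n^{-3/2}=\tfrac12\,n^{-1/10}.$$

Call a walk *lucky* if $L_v\ge1$ for every light vertex $v$ on it. The walks use at most $N$ entries of any stack. Under $\mathcal B$, they use at most one entry at a light vertex. So if $\mathcal A$ and $\mathcal B$ hold, then all arcs of every lucky walk are kept.

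**One walk:** Given a walk $W$, the probability that it is lucky is
$$p(W)=\prod_{v\in W,\ v\text{ light}}\bigl(1-e^{-20\rho y_v}\bigr).$$
For $\xi>0$ we have $-\ln(1-e^{-\xi})\le1/(e^\xi-1)\le1/\xi$. Therefore
$$\mathbb E[-\ln p(W)]\le\sum_{v\text{ light}}\frac{y_v}{d}\cdot\frac1{20\rho y_v}\le\frac{\ln n}{20d}.$$
By Markov's inequality, $p(W)<n^{-1/10}$ with probability at most $1/(2d)$.

Fix a set $X$ of at most $d-1$ arcs. Since $g\le1$, the walk avoids $X$ with probability at least $1/d$. It follows that
$$\mathbb E\bigl[p(W)\,\mathbf 1_{W\cap X=\emptyset}\bigr]\ge\frac{n^{-1/10}}{2d}.$$

**All walks:** Condition on walks $W_1,\dots,W_N$ that satisfy $\mathcal B$. They have disjoint sets of light vertices, so they are lucky independently. Hence the probability that $\mathcal B$ holds and no lucky walk avoids $X$ is
$$\mathbb E\Bigl[\mathbf 1_{\mathcal B}\prod_{a=1}^N\bigl(1-p(W_a)\mathbf 1_{W_a\cap X=\emptyset}\bigr)\Bigr]\le\Bigl(1-\frac{n^{-1/10}}{2d}\Bigr)^N\le e^{-\Omega(n^{1/10}/\ln n)}.$$
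For the first inequality, we drop $\mathbf 1_{\mathcal B}$ and use the independence of the walks.

There are at most $(n^3+1)^d=e^{O(\ln^2n)}$ sets $X$. Adding up the failure probabilities, we find that with probability at least $1-n^{-1/10}$, every $X$ is avoided by an $s,t$-dipath of kept arcs. Menger's theorem completes the proof. ∎

### 4.2 Sampling an arbitrary flow.

**Lemma 10.** *Let $f$ be an $s,t$-flow of integer value $k$ with $0\le f\le1$. Keep each arc $e$ independently with probability at least $\min\{1,21\rho f_e\}$. With probability at least $1-2n^{-1/10}$, the kept arcs contain $k$ arc disjoint $s,t$-dipaths.*

*Proof.* It suffices to consider the union of two independent samples $H_1$ and $H_2$, taken with probabilities $\min\{1,\rho f_e\}$ and $\min\{1,20\rho f_e\}$.

Consider an $s,t$-cut. Its arcs with $\rho f_e\ge1$ all belong to $H_1$, and their number is at least the flow they carry. Let $\mu$ be the flow on its other arcs.

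- If $\mu<8\ln n$, then $H_1$ has more than $k-8\ln n$ arcs in the cut.
- If $\mu\ge8\ln n$, then $H_1$ has at least $\rho\mu/2\ge\mu$ of the other arcs, except with probability $e^{-\rho\mu/8}\le e^{-n}$. It then has at least $k$ arcs in the cut.

So, with probability at least $1-(2/e)^n$, the sample $H_1$ has at least $k-8\ln n$ arc disjoint $s,t$-dipaths. Fix such an $H_1$, and suppose that it has fewer than $k$. Let $F\subseteq H_1$ be a union of $k-d$ arc disjoint $s,t$-dipaths, where $1\le d\le8\ln n$.

Form the residual digraph by reversing the arcs of $F$. Put flow $1-f_e$ on the reverse of each $e\in F$, and flow $f_e$ on each $e\notin F$. This is an $s,t$-flow of value $d$. Cancel cycles to obtain an acyclic flow $g$.

All reversed arcs are available for augmenting $F$. Each other arc belongs to $H_2$ independently, with probability at least $1-\exp(-20\rho g_e)$. By Lemma 9, with probability at least $1-n^{-1/10}$, there are $d$ arc disjoint augmenting dipaths. Augmenting $F$ along them gives $k$ arc disjoint dipaths in $H_1\cup H_2$. ∎

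### 4.3 The rounding algorithm.

*Proof of Theorem 2.* For bounded $n$, take the union of one minimum cost flow per pair. So assume that $n$ is large.

Consider arc disjoint dipaths first. Compute an optimal LP solution $x$, and keep each arc independently with probability $\min\{1,630\rho x_e\}$. For each pair, this sample dominates the union of 30 independent samples as in Lemma 10. So the requirement of the pair fails with probability at most $2^{30}n^{-3}$.

There are at most $n^2$ pairs, and the expected cost is at most $630\rho\cdot\mathrm{LP}$. Hence, with probability at least $1/3$, the sample is feasible and costs at most $1260\rho\cdot\mathrm{LP}$.

For openly disjoint dipaths, split each vertex $v$ into an arc $(v^{in},v^{out})$ with cost 0 and $x$-value 1. The pair $s,t$ becomes $s^{out},t^{in}$, and $n$ doubles. For undirected graphs, first replace each edge by two opposite arcs with the same cost and $x$-value, and buy the edge if either arc is kept. This loses another factor of 2. ∎

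*Proof of Corollary 3.* The upper bound follows from Theorem 2 and from the union of $q$ minimum cost flows.

For the lower bound, apply Theorem 1 to the largest perfect square that is at most $\min\{q,\alpha n/\log n\}$. Here $\alpha>0$ is a constant small enough that the instance has at most $n$ vertices. If this minimum is below 4, the trivial bound of 1 suffices. ∎

## 5 Rooted connectivity with $O(1)$ terminals

### 5.1 Integrality ratio with $q$ terminals.

*Proof of Theorem 4.* For each point $p$ of the grid $[m]^q$, create an arc $(p^{in},p^{out})$ of cost 1. All other arcs have cost zero. Join $p^{out}$ to $(p+e_i)^{in}$ whenever $p_i<m$, where $e_i$ is the $i$-th unit vector.

For each $i\in[q]$, add a vertex $s_i$ with arcs to all $p^{in}$ with $p_i=1$. Add also a vertex $z_i$ with arcs from all $p^{out}$ with $p_i=m$. Finally, apply the padding of [5]: add the arcs $(r,s_i)$ and $(z_i,t_i)$ for all $i$, and $(s_j,t_i)$ for all $j\ne i$. The digraph is acyclic, and the requirement is $q$.

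**Fractional solution:** Terminal $t_i$ receives $q-1$ units along the dipaths $r,s_j,t_i$. Its last unit is spread evenly over the $m^{q-1}$ grid lines in direction $i$. So value $m^{1-q}$ suffices on every unit-cost arc, and $\mathrm{LP}\le m$.

**Integral solution:** The $q$ dipaths to $t_i$ use all arcs entering $t_i$. Those that end with an arc $(s_j,t_i)$ use up all arcs $(r,s_j)$ with $j\ne i$. The remaining dipath therefore goes through $s_i$ and $z_i$. It gives a grid path $P_i$ of bought points from the face $p_i=1$ to the face $p_i=m$.

Consider a connected component of the undirected grid graph induced by the bought points. If it contains $P_i$, then any spanning tree of it has at least $m-1$ edges in direction $i$. So a component containing $j$ of the paths has more than $j(m-1)$ points. Summing over the components gives $\mathrm{OPT}>q(m-1)$. Taking $m\ge q/\epsilon$ proves the theorem. ∎

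### 5.2 Two terminals, one with unit requirement.

*Proof of Theorem 5.* Let $t_1$ have requirement 1, and let $x$ be an optimal LP solution. Measure distances by cost, and put
$$a=\mathrm{dist}(r,t_1),\qquad b=\mathrm{OPT}-a,\qquad \eta=\mathrm{LP}-a\ge0.$$
If $b=0$, then $\mathrm{OPT}=\mathrm{LP}$. So assume that $b>0$.

Define $h(v)=\max\{0,a-\mathrm{dist}(v,t_1)\}$. Then $h(r)=0$, $h(t_1)=a$, and $h(v)-h(u)\le c_{uv}$ for every arc $(u,v)$.

By the integrality of flows, there is a random union $F$ of $k_2$ disjoint $r,t_2$-dipaths with $\Pr[e\in F]\le x_e$ for all $e$. Let $Y$ be the largest value of $h$ on $F$. We can connect $t_1$ to $F$ at cost $a-Y$. Hence $\mathrm{OPT}\le c(F)+a-Y$, that is, $c(F)\ge Y+b$.

For $y\in[0,a]$, split the costs as $c=c'+c''$, where
$$c'_{uv}=\max\bigl\{0,\ \max\{h(v),y\}-\max\{h(u),y\}\bigr\}.$$
Both parts are non-negative, and $c''_{uv}\ge\min\{h(v),y\}-\min\{h(u),y\}$.

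The unit flow to $t_1$ gives $c'\cdot x\ge a-y$. If $Y\le y$, then $c''(F)=c(F)\ge Y+b$. If $Y>y$, then summing along a dipath of $F$ from $r$ to a vertex with $h>y$ gives $c''(F)\ge y$. Write $M(y)=\Pr[Y\le y]$. Since $c''\cdot x\ge\mathbb E\,c''(F)$, we obtain
$$\eta\ge\mathbb E\bigl[(Y+b-y)\mathbf 1_{Y\le y}\bigr]=bM(y)-\int_0^yM(\xi)\,d\xi.$$

Let $I(y)=\eta+\int_0^yM(\xi)\,d\xi$. Then $bM\le I$ on $[0,a]$, so $I(y)e^{-y/b}$ is non-increasing there. As $M(a)=1$, we get $b\le I(a)\le\eta e^{a/b}$. With $\tau=a/b$, this gives
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\le\frac{1+\tau}{\tau+e^{-\tau}}.$$

The right side is largest at the positive root $\tau_0$ of $e^\tau=\tau+2$, where it equals $1+1/(1+\tau_0)$. Since $\tau_0>1.146$, this is less than $1.466$. ∎

### 5.3 $(q-\epsilon)$-hardness.

We need the following consequence of the PCP theorem and parallel repetition.

**Theorem 11** ([2, 15])**.** *For every $\delta>0$ there is a finite label set $L$ for which the following problem is NP-hard. Given a bipartite graph with edge set $E$ and relations $\Pi_e\subseteq L\times L$ for $e\in E$, distinguish between two cases: some assignment of one label per vertex satisfies all edges, or every such assignment satisfies at most $\delta|E|$ edges.*

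*Proof of Theorem 6.* We build a path system from such an instance.

A *test* is a tuple $\theta=(e_{ij})_{1\le i<j\le q}$ of edges. There are $N=|E|^{\binom q2}$ tests. The $i$-th *question* $\theta_i$ lists the left ends of the edges $e_{ij}$ with $j>i$ and the right ends of the edges $e_{ji}$ with $j<i$.

An item is a pair $(\theta,\sigma)$, where $\sigma$ chooses a pair of labels from $\Pi_{e_{ij}}$ for each $i<j$. The $i$-th *answer* $\sigma_i$ lists the labels that $\sigma$ gives to the entries of $\theta_i$.

To define $A_i$, order the tests so that those with the same $i$-th question are consecutive. Join $r$ to the items of the first test, and join the items of the last test to $z$. When $\theta'$ immediately follows $\theta$, join $(\theta,\sigma)$ to $(\theta',\sigma')$ if $\theta_i\ne\theta'_i$ or $\sigma_i=\sigma'_i$.

Thus an $r,z$-dipath of $A_i$ is a choice of one item per test in which the $i$-th answer is a function of the $i$-th question. For fixed $q$ and $\delta$, the system has polynomial size.

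**Completeness:** An assignment that satisfies all edges selects one item per test. These $N$ items form a cover.

**Soundness:** Suppose that every assignment satisfies at most $\delta|E|$ edges. The case in which there is no cover can be recognized in polynomial time. Otherwise, take a cover and its dipaths $P_1,\dots,P_q$.

Fix $i<j$, and fix all entries of the test except $e_{ij}$. The label that $P_i$ gives to the left end of $e_{ij}$ now depends only on that end. The same holds for $P_j$ and the right end. This defines an assignment, and it satisfies $e_{ij}$ whenever $P_i$ and $P_j$ choose the same item for the test.

Hence $P_i$ and $P_j$ share at most $\delta N$ items in total. The cover therefore has at least $\bigl(q-\binom q2\delta\bigr)N$ items.

**Unit costs:** Apply Lemma 7, and let the resulting instance have $m$ edges. Replace each edge of cost 1 by a path of $K=\lceil m/\delta\rceil$ edges, and then give every edge cost 1. In the directed versions this preserves acyclicity.

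The optimum is at most $KN+m\le(1+\delta)KN$ in the first case, and at least $\bigl(q-\binom q2\delta\bigr)KN$ in the second. For small enough $\delta$, the quotient exceeds $q-\epsilon$. ∎
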